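\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clai}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbf F}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the existence of optimal shift-invariant models in $L^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

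\begin{abstract}
Every finite subset of $L^2(\R^d)$ has a nearest shift-invariant space with at
most $k$ generators. We ask whether the same is true in $L^p(\R^d)$,
$1\le p<\infty$, and we show that it is true if and only if $p\ge2$. For each
$p<2$ there are $k+1$ functions that can be fitted arbitrarily well by spaces
with $k$ generators, but lie in no such space. The result holds for every
non-compact, second countable, locally compact abelian group acting by
translations with multiplicity greater than $k$. For $1<p<2$ and the groups
$\Z^d$ and $\R^d$, we also show that the optimal error is unchanged if one
bounds the dimension of the Fourier fibers instead of the number of generators.
For the group $\R^d$, this relaxed problem always has a solution.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Let $G$ be a second countable, locally compact abelian group, let
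$1\le p<\infty$, and let $\Omega$ be a $\sigma$-finite measure space such that
$L^p(\Omega)$ is separable. All scalars are complex. The group $G$ acts
isometrically on
$$X=L^p(G\times\Omega),\qquad \pi(g)f(x,\omega)=f(x-g,\omega).$$
We call $n=\dim L^p(\Omega)\in\{1,2,\dots,\infty\}$ the \emph{multiplicity}.
Write $[\phi_1,\dots,\phi_k]$ for the smallest closed $\pi(G)$-invariant
subspace containing $\phi_1,\dots,\phi_k$, and let $\CC_k$ be the family of all
these subspaces. In the terminology of Aldroubi and Tessera \cite{AT}, they are
the subspaces of $\pi(G)$-dimension at most $k$.

\begin{prob}[Invariant Subspace Approximation in $L^p$]\label{P}
Given a finite set $\F\subset X$ and integers $k,l\ge1$, find
$V_1,\dots,V_l\in\CC_k$, if there are any, that minimize
$$\sum_{f\in\F}\ \min_{1\le j\le l}d^p(f,V_j),$$
where $d$ is the distance in $X$.
\end{prob}

The main example is $G=\Z^d$ and $\Omega=[0,1)^d$. Then $X=L^p(\R^d)$, and
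$\CC_k$ consists of the shift-invariant spaces of length at most $k$. These
spaces serve as signal models in sampling and approximation theory for the
whole range of $p$. The theorems that select such a model from data, however,
concern $p=2$.

\subsection{The Minimum Subspace Approximation Property in $L^p$}

The following definition reduces to that of \cite{AT} when $p=2$.

\begin{defn}
A family $\CC$ of closed subspaces of $X$ has the Minimum Subspace
Approximation Property (MSAP) if, for each finite $\F\subset X$, the function
$e(\F,V)=\sum_{f\in\F}d^p(f,V)$ attains its infimum over $V\in\CC$. It has
MSAP$(m)$ if this is so whenever $\#\F\le m$.
\end{defn}

As in \cite{ACM}, MSAP gives a solution of Problem \ref{P} for every $l$, since
$\F$ has only finitely many partitions.

For $p=2$, MSAP was proved for shift-invariant spaces in \cite{ACHM}. It was
extended to abelian groups in \cite{AT}, to multiplicatively invariant spaces
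in \cite{CMP}, and to certain semidirect products in \cite{BCHM}. These results
use the spectral theorem, which identifies the number of generators of an
invariant subspace with the largest dimension of its fibers. An abstract
existence theory in reflexive Banach spaces is given in \cite{CL}. For $p>2$,
Atzmon and Olevskii \cite{AO} showed that the integer translates of one
function can span $L^p(\R)$, so in that case MSAP holds with error zero. We
know of no earlier result on the MSAP of $\CC_k$ for $p<2$.

Our main result, Theorem \ref{main}, settles the question: \emph{if $G$ is not
compact and $k<n$, then $\CC_k$ has MSAP if and only if $p\ge2$.} Our second
result, Theorem \ref{fiber}, concerns the larger family of invariant subspaces
whose fibers have dimension at most $k$. For $G=\R^d$ and $1<p<2$, that family
gives the same optimal error as $\CC_k$, and it does have MSAP.

Two classical ideas enter the proof of Theorem \ref{main}. One is Malliavin's
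construction of functions whose exponentials have uniformly small Fourier
coefficients \cite{M}, \cite[\S7.6]{R}. The other is Atzmon's use of
non-synthesis to find ideals of $L^1(G)$, and invariant subspaces of $L^p(G)$
for a range of $p<2$, that are not singly generated \cite{A1,A2}. Lemmas
\ref{mall} and \ref{jets} are versions of these ideas. They do not by
themselves contradict MSAP, because those subspaces lie in $L^p(G)$, which is
singly generated. We need data that lie in \emph{no} member of $\CC_k$, and yet
are limits of data that do. The new step is Proposition \ref{graph}, which
makes both requirements hold at once.

\subsection{Organisation}

Section \ref{S2} contains the characterization of MSAP. The tools are prepared
in Sections \ref{S21}--\ref{S24}, the case $p<2$ is proved in Section
\ref{S25}, and the proof is completed in Section \ref{S26}. Section \ref{S3}
treats fiber dimension and ends with examples.

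\section{Characterization of MSAP}\label{S2}

If $k\ge n$, then $X\in\CC_k$: by Wiener's theorem, $L^p(G)$ is generated by
any function in $L^1\cap L^p$ whose Fourier transform has no zeros. We
therefore assume that $k<n$. Compact groups are discussed in Example
\ref{compact}.

\begin{thm}\label{main}
Suppose that $G$ is not compact, $1\le p<\infty$ and $1\le k<n$. The following
are equivalent:
\begin{itemize}
\item[(i)] $\CC_k$ has MSAP$(k+1)$;
\item[(ii)] $\CC_k$ has MSAP;
\item[(iii)] for some $l\ge1$, Problem \ref{P} has a solution for every $\F$;
\item[(iv)] $p\ge2$.
\end{itemize}
More precisely, if $p>2$, then $X\in\CC_1$. If $p<2$, there is a set $\F$ of
$k+1$ vectors that is contained in no member of $\CC_k$, although
$\inf_{V\in\CC_k}e(\F,V)=0$.
\end{thm}

\begin{rem}
The number $k+1$ is optimal, since $\CC_k$ obviously has MSAP$(k)$. As the
infimum in the counterexample is zero, the failure persists for every
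equivalent norm on $X$ and for every positive power of the distance.
\end{rem}

\subsection{Reformulation in terms of multipliers}\label{S21}

Every neighborhood of $0$ in $G$ contains a compact subgroup $K$ such that
$G/K$ is the product of some $\R^a$, a finite-dimensional torus and a discrete
group. (Apply \cite[Theorem 9.6]{HR} to a compactly generated open subgroup,
and use that an open divisible subgroup splits off.) Since $G$ is not compact,
$G/K$ has the following property.
\begin{itemize}
\item[$(*)$] The group contains a countably infinite discrete subgroup $H$,
which is either cyclic or a torsion group.
\end{itemize}
In Sections \ref{S21}--\ref{S24} we assume that $G$ itself satisfies $(*)$.

Let $T=\wh H$, with its Haar probability measure and identity element $1_T$,
and put $z_h(t)=t(h)$. For $a=\sum_{h\in H}a_hz_h\in L^2(T)$, let
$\|a\|_{A_r}$ be the $\ell^r$ norm of $(a_h)$. For $r\le 2$, let $A_r$ be the
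space on which this norm is finite. Thus $A=A_1$ is the Wiener algebra, and
$\|ab\|_{A_r}\le\|a\|_A\|b\|_{A_r}$. For $a\in A$, the operator
$$\pi(a)=\sum_{h\in H}a_h\pi(h)$$
has norm at most $\|a\|_A$ and preserves every closed invariant subspace.

We use the convention $\wh f(\chi)=\int_Gf(x)\chi(x)\,dx$, and we regard
functions on $T$ as functions on $\wh G$ through $\chi\mapsto\chi|_H$. Then
$\pi(a)$ is the Fourier multiplier with symbol $a$.

Fix $\kappa\in C_c(G)$ with $\|\kappa\|_2=1$ whose $H$-translates have disjoint
supports, and put
$$d\lambda=|\wh\kappa(\chi)|^2\,d\chi .$$
These translates are orthonormal, so the image of $\lambda$ in $T$ is the Haar
measure. For $p\le2$ and $a\in A_p$, the series $\pi(a)\kappa$ converges in
$L^p(G)$. Its norm is $\|a\|_{A_p}\|\kappa\|_p$, and its Fourier transform is
$a\wh\kappa$. By Young's inequality,
\begin{equation}\label{young}
\|\wh f\|_{L^2(\lambda)}=\|\kappa*f\|_2\le C\|f\|_p\qquad(1\le p\le2).
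\end{equation}
For $1\le p<2$ we write
$$\theta=\frac2p-1\in(0,1].$$

\begin{lem}\label{bil}
Let $1\le p<2$. For $a\in L^\infty(T)$ and $f,g\in L^p(G)$,
$$\Big|\int a\,\wh f\,\overline{\wh g}\,d\lambda\Big|
\le C\|a\|_{A_\infty}^{\theta}\|a\|_\infty^{1-\theta}\|f\|_p\|g\|_p .$$
\end{lem}

\begin{proof}
The multiplier $a|\wh\kappa|^2$ has norm at most $\|a\|_\infty\|\kappa\|_1^2$
on $L^2(G)$. Its convolution kernel is $(\pi(a)\kappa)*\kappa^*$, where
$\kappa^*(x)=\overline{\kappa(-x)}$. This kernel is bounded by
$\|a\|_{A_\infty}\|\kappa\|_\infty\|\kappa\|_1$, and hence so is the norm from
$L^1$ to $L^\infty$. The Riesz--Thorin theorem gives the estimate for
$f,g\in L^1\cap L^2$, and \eqref{young} extends it to $L^p$.
\end{proof}

\subsection{Two families of oscillating functions}

We first prove a two-variable form of Malliavin's lemma.

\begin{lem}\label{mall}
There is a pair $\rho=(\rho_1,\rho_2)$ of real functions in $A$ such that, for
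every $M$,
$$\|e^{iu\cdot\rho}\|_{A_\infty}=O(|u|^{-M})\qquad(u\in\R^2,\ |u|\to\infty).$$
\end{lem}

\begin{proof}
If $\{h\in H:qh=0\}$ is infinite for some prime $q$, choose distinct elements
$h_\nu$ in this set. Otherwise, multiplication by each non-zero integer is
finite-to-one on $H$; in that case put $q=\infty$ and choose any distinct
elements $h_\nu$. In both cases $jh_\nu$ eventually leaves every finite set,
unless $q\mid j$. (For $q=\infty$ this means $j=0$.)

Let $U$ be the group of $q$-th roots of unity, or the circle if $q=\infty$. Let
$\beta(r)\le1$ be the largest modulus of a Fourier coefficient of
$z\mapsto e^{ir\re z}$ on $U$. For $1/2\le|r|\le1$ this function is unimodular,
is not constant, and has non-zero mean. By Parseval's identity and continuity,
$$\beta_0:=\max_{1/2\le|r|\le1}\beta(r)<1 .$$

If $b$ and $v$ are trigonometric polynomials on $T$ and $U$, then the terms of
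$v$ contribute disjoint spectra to $b\cdot(v\circ z_{h_\nu})$ for large $\nu$.
Moreover, the bilinear maps $(b,v)\mapsto b\cdot(v\circ z_{h_\nu})$ are
contractive for the Wiener norms. Hence
\begin{equation}\label{product}
\lim_\nu\|b\exp(ir\re z_{h_\nu})\|_{A_\infty}=\beta(r)\|b\|_{A_\infty},
\end{equation}
uniformly on compact subsets of $A\times\R$.

Put $\epsilon_j=(1,0)$ for odd $j$ and $\epsilon_j=(0,1)$ for even $j$. Set
$$\rho^{(N)}=\sum_{j=1}^Nj^{-2}(\re z_{g_j})\,\epsilon_j,\qquad
m_N(u)=\|e^{iu\cdot\rho^{(N)}}\|_{A_\infty}\le1 .$$
By \eqref{product}, the elements $g_N\in H$ can be chosen successively so that
$$m_N(u)\le\beta(N^{-2}u\cdot\epsilon_N)\,m_{N-1}(u)+2^{-N}\qquad(|u|\le N^3).$$
Let $\rho$ be the limit of $\rho^{(N)}$ in $A\times A$. Iterating from
$N_0=\lceil|u|^{1/3}\rceil$ gives
$$\|e^{iu\cdot\rho}\|_{A_\infty}\le
\prod_{j\ge N_0}\beta(j^{-2}u\cdot\epsilon_j)+2^{1-N_0}.$$
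Let $r=\max(|u_1|,|u_2|)$ be large. The integers in $[\sqrt r,\sqrt{2r}]$ then
exceed $N_0$, and every second one of them contributes a factor at most
$\beta_0$. So the product is at most $\beta_0^{c\sqrt r}$ for some $c>0$.
\end{proof}

The second family consists of chirps. Let $A^0$ be the set of functions in $A$
that vanish near $1_T$.

\begin{lem}\label{chirp}
Let $1\le p<2$. There are unimodular Borel functions $\sigma_\nu$ on $T$ and
positive numbers $\eta_\nu\to0$ such that
$\|\sigma_\nu\|_{A_\infty}\le C\eta_\nu$ and, for every $a\in A^0$,
$$a\sigma_\nu\in A,\qquad
\lim_\nu\eta_\nu^\theta\|a\sigma_\nu\|_{A_p}=\|a\|_{L^p(T)} .$$
\end{lem}

\begin{proof}
Suppose that $H\cong\Z$, and identify $T$ with $[0,1)$. Take
$\sigma_\nu(t)=e^{i\pi\nu t^2}$ and $\eta_\nu=\nu^{-1/2}$. The bound on
$\|\sigma_\nu\|_{A_\infty}$ follows from the boundedness of the Fresnel
integrals. Let $a\in C_c^\infty(0,1)$, extend it by zero to $\R$, and write
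$a(t)=\int_\R\tilde a(y)e^{2\pi ity}\,dy$. By Fresnel's formula,
$$\Big|\int_0^1a(t)\sigma_\nu(t)e^{-2\pi ijt}\,dt\Big|
=\nu^{-1/2}|a^{(\nu)}(j/\nu)|,$$
where $a^{(\nu)}(t)=\int_\R\tilde a(y)e^{-i\pi y^2/\nu}e^{2\pi ity}\,dy$. Since
$a^{(\nu)}\to a$ in the Schwartz space,
$$\eta_\nu^{\theta p}\|a\sigma_\nu\|_{A_p}^p
=\frac1\nu\sum_{j\in\Z}|a^{(\nu)}(j/\nu)|^p\longrightarrow\int|a|^p .$$
For general $a\in A^0$, choose $\psi\in C_c^\infty(0,1)$ with $a\psi=a$. Then
$a\sigma_\nu=a\cdot\psi\sigma_\nu\in A$. For every trigonometric polynomial $b$,
$$\eta_\nu^\theta\|(a-b\psi)\sigma_\nu\|_{A_p}
\le\|a-b\|_A\,\eta_\nu^\theta\|\psi\sigma_\nu\|_{A_p}\le C_\psi\|a-b\|_A,$$
and the limit formula follows by approximation.

Suppose now that $H$ is a torsion group. Write it as an increasing union of
finite subgroups $H_\nu$. Let $M=\#H_\nu$, let $T_1,\dots,T_M$ be the cosets of
$H_\nu^\perp$ in $T$, and choose $h_1,\dots,h_M$ in distinct cosets of $H_\nu$.
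Take $\sigma_\nu=\sum_jz_{h_j}1_{T_j}$ and $\eta_\nu=1/M$. The summands have
disjoint spectra, and each has exactly $M$ non-zero coefficients, all of modulus
$1/M$. Thus $\|\sigma_\nu\|_{A_\infty}=\eta_\nu$. If $a$ has spectrum in
$H_\nu$, then it is constant on each $T_j$, and
$\|a\sigma_\nu\|_{A_p}^p=M^{2-p}\|a\|_{L^p(T)}^p$. The general case follows by
the same approximation, with $\psi=1$.
\end{proof}

\subsection{Derivatives across a level set}

Let $1\le p<2$. For $f,g\in L^p(G)$, consider the image of the measure
$\wh f\,\overline{\wh g}\,d\lambda$ under $\rho:\wh G\to\R^2$. By Lemmas
\ref{bil} and \ref{mall}, its Fourier transform is bounded by
$C_M(1+|u|)^{-M}\|f\|_p\|g\|_p$ for every $M$. It therefore has a smooth
density $B(f,g)$, and
\begin{equation}\label{smooth}
\|B(f,g)\|_{C^2(\R^2)}\le C\|f\|_p\|g\|_p .
\end{equation}
For each $s\in\R^2$, the form $B(\cdot,\cdot)(s)$ is Hermitian, positive
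semidefinite and $\pi(G)$-invariant. Also,
\begin{equation}\label{coordinate}
B(\pi(\rho_j)f,g)(s)=s_jB(f,g)(s)\qquad(j=1,2).
\end{equation}
By Lemma \ref{mall}, the image of the Haar measure of $T$ under $\rho$ has a
bounded density too. Hence
\begin{equation}\label{small}
\lambda\{|\rho|<\delta\}=\big|\{t\in T:|\rho(t)|<\delta\}\big|\le C\delta^2 .
\end{equation}
The function $B(\kappa,\kappa)$ is positive on a non-empty open set.
Subtracting a constant from $\rho$ preserves all of the above, so we may assume
that
$$B(\kappa,\kappa)(0)>0\qquad\text{and}\qquad\rho(1_T)\ne0 .$$
Define the closed invariant subspace
$$\NN=\{f\in L^p(G):B(f,f)(0)=0\}.$$
Informally, $f\in\NN$ means that $\wh f$ vanishes on $\{\rho=0\}$. By
\eqref{coordinate}, $\pi(\rho_j)\kappa\in\NN$ for $j=1,2$. The next lemma
provides two derivatives across this level set.

\begin{lem}\label{jets}
There are a non-zero finite measure $\mu$ on $\wh G$ and bounded operators
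$$J:L^p(G)\to L^2(\mu),\qquad D_1,D_2:\NN\to L^2(\mu),$$
which intertwine $\pi(g)$ with multiplication by $\chi(g)$ for all $g\in G$,
and which satisfy $J\kappa=1$ and $D_i\,\pi(\rho_j)\kappa=\delta_{ij}$.
\end{lem}

\begin{proof}
Let $\HH$ be the completion of $L^p(G)/\NN$ for the inner product
$B(\cdot,\cdot)(0)$. The canonical map $J_0:L^p(G)\to\HH$ is bounded, and $\pi$
induces a continuous unitary representation on $\HH$.

If $f\in\NN$, then the non-negative function $B(f,f)$ vanishes at $0$, and so
does its gradient. By \eqref{smooth}, $B(f,f)(s)\le C|s|^2\|f\|_p^2$. The
Cauchy--Schwarz inequality gives
$$|B(f,g)(s)|\le C|s|\,\|f\|_p\,B(g,g)(s)^{1/2}.$$
Letting $s\to0$, we get $|\partial_iB(f,g)(0)|\le C\|f\|_p\|J_0g\|$. Therefore
$$\langle D_i^0f,J_0g\rangle=\partial_iB(f,g)(0)$$
defines a bounded operator $D_i^0:\NN\to\HH$. It intertwines the
representations because $B$ is invariant. By \eqref{coordinate},
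$D_i^0\pi(\rho_j)\kappa=\delta_{ij}J_0\kappa$.

Now compose $J_0,D_1^0,D_2^0$ with the orthogonal projector onto the cyclic
subspace of $J_0\kappa\ne0$. Bochner's theorem identifies that subspace with
some $L^2(\mu)$, in such a way that $J_0\kappa$ becomes the constant $1$.
\end{proof}

\subsection{A relation that forces vanishing}\label{S24}

We next construct a function $w$ that is very irregular near $\{\rho=0\}$, while
$\rho_1w$ and $\rho_2w$ belong to $A_p$.

\begin{prop}\label{graph}
Let $1\le p<2$. There is a uniformly convergent series $w=\sum_jw_j$, with
$w_j\in A$, such that:
\begin{enumerate}
\item $\sum_j\|\rho_iw_j\|_{A_p}<\infty$ for $i=1,2$;
\item if $f,f'\in L^p(G)$ and $\wh{f'}=w\wh f$ holds $\lambda$-a.e., then
$f\in\NN$.
\end{enumerate}
\end{prop}

\begin{proof}
We define $w_j$ and bounded test functions $\tau_j$ by induction. At step $j$,
put
$$L_j=j\Big(1+\sum_{r<j}\|w_r\|_A\Big).$$
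Since $\theta>0$, there is $\delta_j\in(0,1/j)$ with $2\delta_j<|\rho(1_T)|$ and
$L_j\delta_j^\theta\le2^{-j}$. By the regularity of $A$
\cite[Theorem 2.6.2]{R}, there is $\psi_j\in A$ such that
$$1_{\{|\rho|\le\delta_j\}}\le\psi_j\le1_{\{|\rho|<2\delta_j\}} .$$
Then $\psi_j\in A^0$, and \eqref{small} gives
$$\|\rho_i\psi_j\|_{L^p(T)}\le C_0\,\delta_j^{1+2/p}=C_0\,\delta_j^{2+\theta},$$
with $C_0$ independent of $j$. Set
$$w_j=L_j\delta_j^{-2}\eta_\nu^\theta\,\psi_j\sigma_\nu,\qquad
\tau_j=\eta_\nu^{-\theta}\,\overline{\sigma_\nu}.$$
By Lemma \ref{chirp}, $w_j\in A$, and we can take $\nu=\nu(j)$ so large that
$$\|\rho_iw_j\|_{A_p}\le(C_0+1)2^{-j}\quad(i=1,2),\qquad
\|w_j\|_\infty\Big(1+\sum_{r<j}\|\tau_r\|_\infty\Big)\le2^{-j}.$$
This gives uniform convergence and (1).

Let $f,f'$ be as in (2), and put $g_j=f'-\sum_{r<j}\pi(w_r)f$. Then
$$\|g_j\|_p\le(\|f\|_p+\|f'\|_p)\,L_j/j,\qquad
\wh{g_j}=\sum_{r\ge j}w_r\wh f\quad\lambda\text{-a.e.}$$
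The quantity $\|\tau_j\|_{A_\infty}^\theta\|\tau_j\|_\infty^{1-\theta}$ is
bounded in $j$. So Lemma \ref{bil} yields
$$\Big|\int\tau_j\,\wh{g_j}\,\overline{\wh f}\,d\lambda\Big|\le C_{f,f'}\,L_j/j .$$
On the other hand, $\tau_jw_j=L_j\delta_j^{-2}\psi_j$ and
$\sum_{r>j}\|\tau_jw_r\|_\infty\le1$. Hence
$$L_j\delta_j^{-2}\int\psi_j|\wh f|^2\,d\lambda
\le C_{f,f'}\,L_j/j+\int|\wh f|^2\,d\lambda .$$
Dividing by $L_j\ge j$, we obtain
$$\delta_j^{-2}\int_{|s|\le\delta_j}B(f,f)(s)\,ds=O(1/j).$$
Since $B(f,f)$ is continuous and $\delta_j\to0$, it follows that $B(f,f)(0)=0$.
\end{proof}

\subsection{The counterexample for $p<2$}\label{S25}

Let $P$ be a bounded projector on $X$ that commutes with $\pi$. If
$\F\subset PX$ and $\F\subset[\phi_1,\dots,\phi_k]$, then
$\F\subset[P\phi_1,\dots,P\phi_k]$. So it is enough to find the counterexample
in $PX$.

We use this twice. First, by averaging over a compact subgroup, we may assume
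$(*)$. Second, we choose linearly independent $b_0,\dots,b_k\in L^p(\Omega)$ and
project onto their span in the variable $\omega$. Up to an equivalent norm, we
are left with $X=L^p(G)^{k+1}$. We write its elements as $f=(f^0,\dots,f^k)$.

Let $w$ be given by Proposition \ref{graph}. By part (1),
$\rho_iw\in A_p$. Define $\F=\{f_1,\dots,f_{k+1}\}$ by
$$f_i=\big(\pi(\rho_i)\kappa,\ \pi(\rho_iw)\kappa,\ 0,\dots,0\big)\qquad(i=1,2).$$
For $3\le i\le k+1$, let $f_i$ have $\kappa$ in coordinate $i-1$ and $0$
elsewhere.

\begin{clai}
We have $\inf_{V\in\CC_k}e(\F,V)=0$.
\end{clai}

\begin{proof}
Put $\varphi_N=(\kappa,\pi(w_1+\dots+w_N)\kappa,0,\dots,0)$ and
$$V_N=[\varphi_N,f_3,\dots,f_{k+1}]\in\CC_k .$$
For $i=1,2$ we have $\pi(\rho_i)\varphi_N\in V_N$, and
$$\|f_i-\pi(\rho_i)\varphi_N\|_p
\le\|\kappa\|_p\sum_{j>N}\|\rho_iw_j\|_{A_p}\longrightarrow0 .$$
Thus $e(\F,V_N)\to0$.
\end{proof}

\begin{clai}
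No member of $\CC_k$ contains $\F$.
\end{clai}

\begin{proof}
Suppose that $\F\subset V=[\phi_1,\dots,\phi_k]$. By \eqref{young} and passage
to an a.e.\ convergent subsequence, every $f\in V$ satisfies
$$\wh f(\chi)\in E(\chi):=\spa\{\wh\phi_1(\chi),\dots,\wh\phi_k(\chi)\}
\qquad\lambda\text{-a.e.}$$
We have $\wh\kappa\ne0$ and, by \eqref{small}, $\rho\ne0$ at $\lambda$-almost
every $\chi$. At such points, the vectors $\wh f_i(\chi)$ span the hyperplane
$\{y\in\C^{k+1}:y^1=w(\chi)y^0\}$. As $\dim E(\chi)\le k$, the space $E(\chi)$
equals this hyperplane. Proposition \ref{graph}(2) now shows that $f^0\in\NN$
for \emph{every} $f\in V$.

By Lemma \ref{jets}, the formula
$$\Theta f=(D_1f^0,\ D_2f^0,\ Jf^2,\dots,Jf^k)$$
therefore defines a bounded intertwining operator from $V$ to
$L^2(\mu;\C^{k+1})$. As before, for each $f\in V$ the vector $\Theta f(\chi)$
lies in the span of $\Theta\phi_1(\chi),\dots,\Theta\phi_k(\chi)$ for
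$\mu$-almost every $\chi$. But $\Theta f_1,\dots,\Theta f_{k+1}$ are constant
functions, equal to the standard basis vectors of $\C^{k+1}$. Since $\mu\ne0$,
this is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{S26}

\emph{The case $p<2$.} The two claims show that (i) and (ii) fail. They also
show that $f_1,\dots,f_{k+1}$ are linearly independent. Given $l$, choose $lk+1$
vectors in their span so that any $k+1$ of them form a basis of it. For these
data the infimum in Problem \ref{P} is zero. If it were attained, one of the $l$
subspaces would contain $k+1$ of the vectors, and hence all of $\F$. So (iii)
fails as well.

\medskip

Since (ii) implies (i) and (iii), it remains to prove (ii) for $p\ge2$.

\medskip

\emph{The case $p=2$.} We use \cite[Theorem 4.2]{CMP}, which states the
following. Let $Y$ be a finite measure space with $L^2(Y)$ separable, let $\HH$
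be a separable Hilbert space, and let $\mathcal M\subset L^\infty(Y)$ be a set
that annihilates no non-zero element of $L^1(Y)$. Then the closed subspaces of
$L^2(Y;\HH)$ that are invariant under multiplication by $\mathcal M$, and have
at most $k$ generators, have MSAP. After a Fourier transform in $G$, this applies
with $\HH=L^2(\Omega)$, with $Y=\wh G$ carrying a finite measure equivalent to
the Haar measure, and with $\mathcal M=\{\chi\mapsto\chi(g):g\in G\}$.

\medskip

\emph{The case $p>2$.} For $\Z$ acting on $L^p(\R)$, the assertion $X\in\CC_1$
is due to Atzmon and Olevskii \cite{AO}. Here is a proof for all $G$. The sets
$$O(f,\eps)=\{\phi\in X:d(f,[\phi])<\eps\}$$
are open. As $X$ is separable, Baire's theorem reduces our task to showing that
they are dense.

Thus, given $f,\phi_0\in X$, we need $\phi$ close to $\phi_0$ with
$d(f,[\phi])$ small. By approximation, we may assume that $f$ and $\phi_0$ are
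invariant under a small compact subgroup $K$ as in Section \ref{S21}, and are
supported in $Q\times\Omega$ with $Q$ compact. Passing to $G/K$, we may assume
$(*)$. The $H$-translates of $Q$ have bounded overlap, so
\begin{equation}\label{overlap}
\|\pi(a)f\|_p+\|\pi(a)\phi_0\|_p\le C\|a\|_{A_p}\qquad(a\in A).
\end{equation}

Take smooth $2\pi$-periodic functions $v_1,v_2$ with mean $1$ and disjoint
supports. Expanding them in Fourier series and using Lemma \ref{mall}, we see
that $\|v_i(r\rho_1)-1\|_{A_\infty}\to0$ as $r\to\infty$. These functions are
bounded in $L^2(T)$ and $p>2$, so $\|v_i(r\rho_1)-1\|_{A_p}\to0$ too. Convolve
$v_1(r\rho_1)$ and $v_2(r\rho_1)$ with the normalized indicator function of a
sufficiently small neighborhood of $1_T$. This produces $a_1,a_2\in A$ with
$a_1a_2=0$ and with $\|a_i-1\|_{A_p}$ as small as we wish. For small $\eta>0$,
put
$$\phi=\pi(a_1)\phi_0+\eta f .$$
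By \eqref{overlap}, $\phi$ is close to $\phi_0$, and the element
$\eta^{-1}\pi(a_2)\phi=\pi(a_2)f$ of $[\phi]$ is close to $f$. \qed

\begin{rem}
For $p=2$, Theorem 3.8 in the arXiv version of \cite{AT} derives MSAP from a
stronger assertion: every weak limit of projectors with kernels in $\CC_k$
dominates such a projector. That assertion is not correct in general. In
$L^2([0,2\pi);\C^2)$, the projectors with fiber kernels
$\C(\cos\nu t,\sin\nu t)$ tend weakly to $\frac12I$, which dominates no non-zero
projector. This is why we have quoted \cite{CMP}.
\end{rem}

\section{Fiber dimension and MSAP}\label{S3}

\subsection{Subspaces of bounded fiber dimension}

Let $1<p\le2$, and let $p'$ be the conjugate exponent. We give $X^m$ the norm
$(\sum_i\|u_i\|_p^p)^{1/p}$. For $u=(u_1,\dots,u_m)\in X^m$ and
$\xi=(\xi_0,\dots,\xi_k)\in L^{p'}(\Omega)^{k+1}$, define the matrix-valued
function
$$u^\xi(x)=\Big(\int_\Omega u_i(x,\omega)\xi_j(\omega)\,d\omega\Big)_{j,i}.$$
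Let $R_k\subset X^m$ be the set of $u$ such that, for every $\xi$, the Fourier
transform of $u^\xi$ has rank at most $k$ almost everywhere.

\begin{defn}
A closed invariant subspace $V$ has \emph{fiber dimension} at most $k$ if
$V^m\subset R_k$ for every $m$. We denote the family of these subspaces by
$\DD_k$.
\end{defn}

By the Hausdorff--Young inequality and a.e.\ convergent subsequences,
$[u_1,\dots,u_m]\in\DD_k$ whenever $u\in R_k$. In particular,
$\CC_k\subset\DD_k$. For $p=2$ the two families coincide
\cite[Section 3.5]{AT}.

\begin{thm}\label{fiber}
Let $1<p<2$ and $k\ge1$.
\begin{itemize}
\item[(i)] If $G=\Z^d$ or $G=\R^d$, then for every finite $\F\subset X$,
$$\inf_{V\in\CC_k}e(\F,V)=\inf_{V\in\DD_k}e(\F,V).$$
\item[(ii)] If $G=\R^d$, then $\DD_k$ has MSAP.
\end{itemize}
\end{thm}

List the data as $y\in X^m$, and put $S_k=\bigcup_{V\in\CC_k}V^m$. The two
infima are $d^p(y,S_k)$ and $d^p(y,R_k)$. So we must show that $S_k$ is dense in
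$R_k$ and, for $G=\R^d$, that $y$ has a nearest point in $R_k$.

Both proofs average over phases. If $\Gamma$ is a discrete abelian group and
$c\in\ell^p(\Gamma)$, then
\begin{equation}\label{phases}
\int_{\wh\Gamma}\Big|\sum_\gamma c_\gamma\zeta(\gamma)\Big|^pd\zeta
\le\Big(\sum_\gamma|c_\gamma|^2\Big)^{p/2}\le\sum_\gamma|c_\gamma|^p .
\end{equation}
We write the characters of $G$ as $x\mapsto e^{2\pi ix\cdot t}$.

\subsection{Proof of Theorem \ref{fiber}(i)}

Let $u\in R_k$. Finite rank conditional expectations in the variable $\omega$
preserve $R_k$ and approximate the identity strongly. So we may assume that $u$
takes values in a space of finite matrices, and that $\wh u$ has rank at most
$k$ a.e. If $G=\R^d$, we may also assume, after a convolution, that $\wh u$ has
compact support. In both cases $u\in L^2$.

Partition $\wh G$ into cubes $Q_a=(a+[0,1)^d)/N$ with integer $a$. For almost
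every $s\in[0,1)^d$, define $u_{N,s}$ by
$$\wh{u_{N,s}}=\sum_a\wh u\big((a+s)/N\big)\,1_{Q_a}.$$
This is a finite sum, and its coefficients have rank at most $k$. Put
$\Lambda(x)=\int_{[0,1)^d}e^{-2\pi ix\cdot t}\,dt$. Poisson's formula, in the
$L^2$ sense, gives
$$u_{N,s}(x)=\Lambda(x/N)\,e^{2\pi ix\cdot s/N}
\sum_{j\in\Z^d}u(x+Nj)\,e^{2\pi ij\cdot s}.$$
As $N\to\infty$, the term $j=0$ tends to $u$ in $L^p$, uniformly in $s$. Denote
the sum of the other terms by $r_{N,s}$. Applying \eqref{phases} to each matrix
entry, we get
$$\int_{[0,1)^d}\|r_{N,s}\|_p^p\,ds
\le\int_G\|u(x)\|_p^p\sum_{j\ne0}|\Lambda(x/N-j)|^p\,dx .$$
Since $p>1$, the function $\sum_{j\ne0}|\Lambda(\cdot-j)|^p$ is bounded and
continuous. It vanishes at $0$, so the right side tends to $0$. Thus $u$ is a
limit of tuples $u_{N,s}$.

It remains to check that $u_{N,s}\in S_k$. For each of the finitely many relevant
$a$, choose vectors $c_{a,1},\dots,c_{a,k}$ that span the range of
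$\wh u((a+s)/N)$. Define $\phi_j\in X$ by $\wh\phi_j=\sum_ac_{a,j}1_{Q_a}$. If
$b$ is smooth and supported in the interior of $Q_a$, then the function with
Fourier transform $b\wh\phi_j=b\,c_{a,j}$ belongs to $[\phi_j]$. Let $b$ run
through mollified indicator functions of cubes increasing to $Q_a$. Their inverse
transforms converge pointwise and are dominated by
$C\prod_i(1+|x_i|)^{-1}\in L^p(G)$. So $[\phi_j]$ contains the function with
Fourier transform $c_{a,j}1_{Q_a}$. Hence every column of $u_{N,s}$ lies in
$[\phi_1,\dots,\phi_k]$. \qed

\subsection{Proof of Theorem \ref{fiber}(ii)}

As in the concentration-compactness method \cite{L}, we split a minimizing
sequence into pieces that drift apart. The piece that stays behind need not
belong to $R_k$. We therefore bring all the pieces back and add them with random
phases.

Choose $u_\nu\in R_k$ with $\|u_\nu-y\|_p\to d(y,R_k)$. All limits in $\nu$ are
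taken along a fixed free ultrafilter. In the vector space of sequences in
$\R^d$, choose an algebraic complement $\Gamma$ of the subspace of sequences with
a finite limit. Then $|\gamma_\nu|\to\infty$ for each non-zero
$\gamma\in\Gamma$. By reflexivity, the weak limits
$$U_\gamma=\lim_\nu\pi(-\gamma_\nu)u_\nu\in X^m\qquad(\gamma\in\Gamma)$$
exist. For finitely many distinct $\gamma$, the balls of a fixed radius centered
at the points $\gamma_\nu$ are disjoint for a set of $\nu$ in the ultrafilter.
Weak lower semicontinuity of the norm on each ball gives
\begin{equation}\label{profiles}
\|U_0-y\|_p^p+\sum_{\gamma\ne0}\|U_\gamma\|_p^p\le d^p(y,R_k).
\end{equation}
In particular, $U_\gamma=0$ outside a countable subgroup $\Gamma_0$. By
\eqref{phases}, the series
$$u_\zeta=\sum_{\gamma\in\Gamma_0}\zeta(\gamma)U_\gamma
\qquad(\zeta\in\wh{\Gamma_0})$$
converges in $L^p(\wh{\Gamma_0};X^m)$. By \eqref{phases} and \eqref{profiles},
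$$\int\|u_\zeta-y\|_p^p\,d\zeta\le d^p(y,R_k).$$
The following claim therefore shows that some $u_\zeta$ is a nearest point, and
completes the proof.

\begin{clai}
For almost every $\zeta$, we have $u_\zeta\in R_k$.
\end{clai}

\begin{proof}
It suffices to test a countable dense set of $\xi$, so fix one $\xi$. Put
$W_\gamma=U_\gamma^\xi$; then $\sum_\gamma\|W_\gamma\|_p^p<\infty$. For a finite
set $S\subset\Gamma_0$, let
$$r_\nu=u_\nu^\xi-\sum_{\gamma\in S}\pi(\gamma_\nu)W_\gamma .$$
The $p$-th power of the norm of this finite sum tends to
$\sum_{\gamma\in S}\|W_\gamma\|_p^p$. Thus $\lim_\nu\|r_\nu\|_p\le C$, with $C$
independent of $S$. Also, $\pi(-\gamma_\nu)r_\nu$ tends weakly to $0$ for
$\gamma\in S$, and to $W_\gamma$ for $\gamma\in\Gamma\smallsetminus S$.

Let $g$ be a Gaussian. Every sequence in $\R^d$ has the form
$x_\nu=\gamma_\nu+b_\nu$, with $\gamma\in\Gamma$ and $b_\nu\to b\in\R^d$. Then
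$(g*r_\nu)(x_\nu)$ tends to $0$ if $\gamma\in S$, and to $(g*W_\gamma)(b)$
otherwise. Consequently,
$$\lim_\nu\|g*r_\nu\|_\infty\le C\sup_{\gamma\notin S}\|W_\gamma\|_p .$$
Since $\|h\|_2^2\le\|h\|_\infty^{2-p}\|h\|_p^p$, the number
$\eps_S=\lim_\nu\|g*r_\nu\|_2^2$ tends to $0$ as $S$ increases to $\Gamma_0$.

Let $\Delta$ denote the Hilbert--Schmidt distance to the matrices of rank at most
$k$. Put
$$\Psi_S(t,\zeta)=|\wh g(t)|^2\,
\Delta\Big(\sum_{\gamma\in S}\zeta(\gamma)\wh{W_\gamma}(t)\Big)^2,\qquad
\zeta_{\nu,t}(\gamma)=e^{2\pi i\gamma_\nu\cdot t}.$$
Because $u_\nu\in R_k$, Plancherel's theorem gives
$\int\Psi_S(t,\zeta_{\nu,t})\,dt\le\|g*r_\nu\|_2^2$.

For every $\Psi\in L^1(\R^d;C(\wh{\Gamma_0}))$,
$$\lim_\nu\int\Psi(t,\zeta_{\nu,t})\,dt=\iint\Psi(t,\zeta)\,dt\,d\zeta .$$
Indeed, for $\Psi(t,\zeta)=a(t)\zeta(\gamma)$ this is the Riemann--Lebesgue
lemma, and such functions span a dense subspace. The formula applies to $\Psi_S$,
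since $\wh g\,\wh{W_\gamma}\in L^2$. Hence $\iint\Psi_S\le\eps_S$.

Along a suitable sequence of sets $S$ increasing to $\Gamma_0$, the sums
$\sum_{\gamma\in S}\zeta(\gamma)W_\gamma$ converge in $L^p(\R^d)$ to
$u_\zeta^\xi$ for almost every $\zeta$. Their convolutions with $g$ then converge
in $L^2$. By Fatou's lemma,
$$\iint|\wh g(t)|^2\,\Delta\big(\wh{u_\zeta^\xi}(t)\big)^2\,dt\,d\zeta=0 .$$
As $\wh g$ has no zeros, the claim follows.
\end{proof}

\begin{rem}
The choice of $\Gamma$ uses the vector space structure of $\R^d$. We do not know
whether $\DD_k$ has MSAP when $G=\Z^d$ and $1<p<2$.
\end{rem}

\subsection{Concrete examples}

\begin{ex}
The shift-invariant subspaces of $L^p(\R^d)$ of length at most $k$ have MSAP if
and only if $p\ge2$. In Section \ref{S25} we may take $\kappa=\delta_0$ and
$b_j\in C_c^\infty((0,1)^d)$. The data are then smooth, with all derivatives in
$L^p\cap L^\infty$. If we replace $w_1+\dots+w_N$ by nearby trigonometric
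polynomials, the approximating spaces $V_N$ have generators in
$C_c^\infty(\R^d)$.
\end{ex}

\begin{ex}
Let $q\Z$ act on $\ell^p(\Z)$ by shifts. The multiplicity is $q$, so $\CC_k$ has
MSAP if and only if $p\ge2$ or $k\ge q$. For instance, for each $p<2$ there are
two sequences in $\ell^p(\Z)$ that have no nearest subspace generated by the even
shifts of one sequence.
\end{ex}

\begin{ex}
Let $\R^d$ act by translations on $L^p(\R^d;\C^n)$, with $1<p<2$ and $k<n$. Then
$\DD_k$ has MSAP and $\CC_k$ does not, although the two families give the same
infimum for all data. At $p=2$ they are the same family.
\end{ex}

\begin{ex}\label{compact}
Let $G$ be compact, for instance finite cyclic, and let $1<p<\infty$. A tuple
$(u_1,\dots,u_m)$ lies in a member of $\CC_k$ exactly when, for every character
$\chi$, the coefficients $\wh u_i(\chi)\in L^p(\Omega)$ span a space of dimension
at most $k$. This condition is weakly closed and $X$ is reflexive, so $\CC_k$ has
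MSAP. Thus non-compactness cannot be omitted from Theorem \ref{main}.
\end{ex}

\begin{thebibliography}{BCHM}
\footnotesize

\bibitem[ACHM]{ACHM} A.~Aldroubi, C.~Cabrelli, D.~Hardin and U.~Molter,
\emph{Optimal shift invariant spaces and their Parseval frame generators},
Appl. Comput. Harmon. Anal. \textbf{23} (2007), 273--283.

\bibitem[ACM]{ACM} A.~Aldroubi, C.~Cabrelli and U.~Molter,
\emph{Optimal non-linear models for sparsity and sampling},
J. Fourier Anal. Appl. \textbf{14} (2008), 793--812.

\bibitem[AT]{AT} A.~Aldroubi and R.~Tessera,
\emph{On the existence of optimal subspace clustering models}, arXiv:1008.4811.

\bibitem[A1]{A1} A.~Atzmon,
\emph{Non-finitely generated closed ideals in group algebras},
J. Funct. Anal. \textbf{11} (1972), 231--249.

\bibitem[A2]{A2} A.~Atzmon,
\emph{Translation invariant subspaces of $L^p(G)$},
Studia Math. \textbf{48} (1973), 245--250; addition, ibid. \textbf{52} (1975),
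291--292.

\bibitem[AO]{AO} A.~Atzmon and A.~Olevskii,
\emph{Completeness of integer translates in function spaces on $\R$},
J. Approx. Theory \textbf{87} (1996), 291--327.

\bibitem[BCHM]{BCHM} D.~Barbieri, C.~Cabrelli, E.~Hern\'andez and U.~Molter,
\emph{Approximation by group invariant subspaces}, arXiv:1907.08300.

\bibitem[CMP]{CMP} C.~Cabrelli, C.~A.~Mosquera and V.~Paternostro,
\emph{An approximation problem in multiplicatively invariant spaces},
Contemp. Math. \textbf{693} (2017); arXiv:1602.08608.

\bibitem[CL]{CL} H.~H.~Cuenya and F.~E.~Levis,
\emph{Existence of optimal subspaces in reflexive Banach spaces},
Ann. Funct. Anal. \textbf{6} (2015), 69--77.

\bibitem[HR]{HR} E.~Hewitt and K.~A.~Ross,
\emph{Abstract Harmonic Analysis I}, Springer, 1963.

\bibitem[L]{L} P.-L.~Lions,
\emph{The concentration-compactness principle in the calculus of variations. The
locally compact case, part 1}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire
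\textbf{1} (1984), 109--145.

\bibitem[M]{M} P.~Malliavin,
\emph{Impossibilit\'e de la synth\`ese spectrale sur les groupes ab\'eliens non
compacts}, Publ. Math. IH\'ES \textbf{2} (1959).

\bibitem[R]{R} W.~Rudin, \emph{Fourier Analysis on Groups}, Interscience, 1962.

\end{thebibliography}

\end{document}
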